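# EXACT RATES AND A CONVEXITY BARRIER FOR SPARSE ADDITIVE QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

This paper considers sparse additive quantile regression when the excess risk controls only an $L^q$ norm, $1\le q<2$, because the error density may be small on part of the covariate space. The covariates are independent and uniform, the components are Sobolev functions, the sparsity is fixed, $n\le d\le e^{\sqrt n}$, and the error tails are unrestricted. In this setting we determine, up to constants, the worst-case excess risk of the optimally tuned two-fold Lasso. It is polynomially larger than the minimax risk for every $q<2$, even with one active covariate. We also determine the best rate available to any convex penalty that is invariant under permutations of the coordinates. This rate is attained by replacing the $L^2$ norm in the penalty with an $L^q$ norm. It is minimax for polynomial $d$, but polynomially suboptimal in sufficiently high dimension. Best subset selection attains the rate of Gaussian mean regression throughout.

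*Keywords and phrases:* quantile regression, additive models, self-calibration, convex regularization, lower bounds.

## 1. Introduction

A standard estimator for sparse additive models penalizes each component twice, through its empirical $L^2$ norm and its norm in a reproducing kernel Hilbert space (RKHS). Its optimality for mean regression is well understood [9, 13, 15], and [8] treats more general losses. With $s$ active components among $d$, and kernel eigenvalues of order $\ell^{-1/\alpha}$, the benchmark rate is $s(n^{-1/(1+\alpha)}+\log d/n)$.

Lv, Lin, Lian and Huang [11] obtained this rate, up to factors involving $\log d$, for sparse additive quantile regression (SAQR). A distinctive feature of their theory is that the excess risk need only dominate a squared $L^q$ distance, with $q<2$ allowed. They conclude that, for fixed $s$, quadratic growth of the risk is not needed for optimal rates. However, their incoherence assumption then compares the $L^q$ and $L^2$ norms, which are not equivalent on a Sobolev space. Their Remark 5 suggests that the usual $L^2$ incoherence condition can be used instead.

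We show that it cannot, and we find the correct rates. Put $\nu=\alpha(2-q)/q$ and

$$
r_0=n^{-\frac1{1+\alpha}},\qquad r_1=n^{-\frac{1+\nu}{1+\alpha+2\nu}},\qquad r_2=\Big(\frac{\log d}{n}\Big)^{\frac{1+\nu}{1+2\nu}} .
$$

Consider independent uniform covariates, Sobolev components, fixed $s$ and $n\le d\le e^{\sqrt n}$. Suppose that the error density satisfies the average lower bound of Section 2, with no restriction on its tails. Then the best worst-case excess risks have the following orders.

| Estimators | Rate |
|---|---|
| Two-fold Lasso | $r_1+r_2$ |
| Permutation-invariant convex penalties | $r_0+r_2$ |
| All estimators | $r_0+\log d/n$ |

The three expressions agree when $q=2$. For $q<2$, the ratios $r_1/r_0$ and $r_2/(\log d/n)$ grow polynomially in $n$.

Several authors have given upper bounds under weak curvature. Steinwart and Christmann [14] established the calibration inequality used here, and Christmann and Zhou [5] applied it to additive models of fixed dimension. Oracle inequalities for Lipschitz losses under general margin conditions appear in [16, 1], and $r_2$ has the form of such margin rates. Chen and Lee [4] analyze $\ell_0$ methods for linear quantile regression. These results do not say whether a slower rate comes from the model, the estimator or the proof.

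The closest lower bounds concern least squares. The polynomial gaps in [7, 18] come from ill-conditioned designs. Celentano and Montanari [3] find a barrier for convex penalties under Gaussian design, with dimension proportional to sample size. Yuan and Zhou [17] argue heuristically that mixed $\ell_1$ penalties are suboptimal for certain approximately sparse additive classes. To our knowledge, a polynomial gap between all symmetric convex penalties and best subset selection has not been shown with independent covariates and one active variable.

Our lower bounds weigh the penalty needed to suppress noise against the bias it causes, a principle developed for least squares by Bellec [2]. We implement it for a nonsmooth loss and nonseparable penalties through a dual vector of the problem with the active covariate deleted.

The paper is organized as follows. Section 2 gives the model and assumptions, Section 3 states the results, and Section 4 contains the proofs.

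## 2. Model and Assumptions

Fix $\tau\in(0,1)$ and $h>1/2$, and let $\alpha=1/(2h)$. Let $\mathcal H_K$ consist of the mean-zero functions in the Sobolev space $W_2^h[0,1]$. It carries any equivalent Hilbert norm such that $\|g\|_\infty\le\|g\|_K$. The spectral and sup-norm assumptions of [11] hold. The latter is the Gagliardo–Nirenberg inequality

$$
\|g\|_\infty\le C\|g\|_2^{1-\alpha}\|g\|_K^\alpha. \tag{2.1}
$$

Let $\mathcal F=\{\sum_{j=1}^df_j(x_j):f_j\in\mathcal H_K,\ \|f_j\|_K\le1\}$. We observe $n$ independent copies of $(x,y)$, where

$$
y=\mu_\tau+f^*(x)+\epsilon,\qquad \mathbb P(\epsilon\le0\mid x)=\tau .
$$

Here $|\mu_\tau|\le1$, and $f^*\in\mathcal F$ has an active set $S$ with $|S|\le s$.

**ASSUMPTION 1 (Design Assumption).** *The vector $x$ is uniform on $[0,1]^d$, and $n\le d\le e^{\sqrt n}$.*

Thus the $L^2$ incoherence constant of [11] is at least $(s+1)^{-1/2}$.

**ASSUMPTION 2 (Calibration Assumption).** *Fix $q\in[1,2)$ and put $p=q/(2-q)$. Given $x$, the error has a density that is at least $b(x)$ on $[-1,1]$, where $\|1/b\|_p\le B$.*

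This is a version of the $p$-average condition of [14], which [11] cites as sufficient for self-calibration. We take $B\ge B_0(\tau)$, large enough to admit unit-variance Gaussian errors and the laws of Section 4.2. The class of all these laws is denoted by $\mathcal P$.

Let $\rho_\tau(t)=t(\tau-I_{\{t\le0\}})$. For a candidate $(\mu,f)$, write $\Delta_0=\mu-\mu_\tau$, $\Delta_j=f_j-f_j^*$ and $\Delta=\sum_{j\ge0}\Delta_j$. Its excess risk is

$$
\mathcal R(\Delta)=\mathbb E[\rho_\tau(\epsilon-\Delta(x))-\rho_\tau(\epsilon)] .
$$

We write $\widehat{\mathcal R}$ for the excess risk of an estimator, and put $\theta=1/(1+\nu)$.

Throughout, $c$ and $C$ are positive constants that depend only on $\tau,q,B,s$ and the space $\mathcal H_K$. They may change from line to line. All statements hold for sufficiently large $n$, uniformly in $d$.

## 3. Convex Penalization and Main Results

We consider measurable solutions of

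$$
(\hat\mu,\hat f)\in\arg\min_{|\mu|\le1,\ f\in\mathcal F}\ \frac1n\sum_{i=1}^n\rho_\tau\big(y_i-\mu-f(x_i)\big)+P(f). \tag{3.1}
$$

### 3.1. The Exact Rate of the Two-Fold Lasso

Write $\|g\|_{n,j}^2=n^{-1}\sum_ig(x_{ij})^2$. The estimator of [11] corresponds to

$$
P(f)=\sum_{j=1}^d\big(\lambda_1\|f_j\|_{n,j}+\lambda_2\|f_j\|_K\big). \tag{3.2}
$$

**THEOREM 1.** *(i) There is a law in $\mathcal P$ with one active covariate such that, for every nonrandom pair $\lambda_1,\lambda_2\ge0$, the estimator (3.1)–(3.2) satisfies*

$$
\mathbb P\big(\widehat{\mathcal R}\ge c(r_1+r_2)\big)\ge1-e^{-n^c}.
$$

*(ii) Let $R=r_1+r_2$. For each $\zeta\in(0,1)$ there are constants $A_\zeta,C_\zeta$ such that the choice $\lambda_1=A_\zeta R^{1-\theta/2}$, $\lambda_2=A_\zeta R$ gives $\mathbb P(\widehat{\mathcal R}\le C_\zeta R)\ge1-\zeta$ under every law in $\mathcal P$.*

The proof of (ii) also shows that the fitted function is uniformly bounded with high probability. Boundedness of the fit, as considered in Remark 5 of [11], therefore does not restore the usual rate.

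### 3.2. A Barrier for Symmetric Convex Penalties

Call a nonrandom $P:\mathcal F\to[0,\infty]$ *symmetric convex* if it is convex, $P(0)<\infty$, and it is invariant under permutations of $(f_1,\dots,f_d)$. It need not be separable or a norm. Sorted group penalties, elastic nets and symmetric convex constraints are included.

**THEOREM 2.** *(i) There is a constant $C_0\ge1$ with the following property. If $r_2\ge C_0r_0$, there is a law in $\mathcal P$ with one active covariate such that, for every symmetric convex $P$, the estimator (3.1) satisfies*

$$
\mathbb P\big(\widehat{\mathcal R}\ge cr_2\big)\ge1-e^{-n^c}.
$$

*(ii) Let $R=r_0+r_2$. For each $\zeta\in(0,1)$ there are constants $A_\zeta,C_\zeta$ such that*

$$
P(f)=A_\zeta\sum_{j=1}^d\big(\sqrt R\,\|f_j\|_q+R\|f_j\|_K\big)
$$

*gives $\mathbb P(\widehat{\mathcal R}\le C_\zeta R)\ge1-\zeta$ under every law in $\mathcal P$.*

*Remark 1.* The laws in Theorems 1(i) and 2(i) do not depend on the penalty. By a union bound, the conclusions hold simultaneously over any nonrandom list of at most $\exp(n^c/2)$ penalties, with probability tending to one. Choosing from such a list by cross-validation, or even by the true risk, does not help.

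*Remark 2.* These laws put a fixed fraction of the responses outside the range of every feasible fit. This prevents an under-penalized fit from interpolating the data, and it is where we use the absence of tail conditions. If $P$ enforces $\sum_j\|f_j\|_K\le L_0$ for a constant $L_0$, the same proof gives Theorem 2(i) with bounded responses.

### 3.3. Comparison with Best Subset Selection

The best subset estimator minimizes the empirical quantile loss over $|\mu|\le1$ and those $f\in\mathcal F$ with at most $s$ nonzero components.

**THEOREM 3.** *Let $R=r_0+\log d/n$.*

*(i) For each $\zeta\in(0,1)$, the best subset estimator satisfies $\mathbb P(\widehat{\mathcal R}\le C_\zeta R)\ge1-\zeta$ under every law in $\mathcal P$.*

*(ii) Every estimator satisfies $\mathbb P(\widehat{\mathcal R}\ge cR)\ge1/2$ under some law in $\mathcal P$.*

Part (ii) follows from the known Gaussian lower bound [13]. It also covers the range $r_2<C_0r_0$ omitted from Theorem 2(i). Thus Theorems 1–3 establish every row of the table in Section 1.

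**COROLLARY 1.** *Let $h=q=1$ and $\log d\asymp n^{1/6}$. Over $\mathcal P$, the optimal rates in probability are $n^{-3/5}$ for the two-fold Lasso, $n^{-5/8}$ for symmetric convex penalties, and $n^{-2/3}$ for unrestricted estimators.*

*Remark 3.* Informally, the gap arises as follows. The signal is a narrow bump located where the error density is small, so fitting it reduces the loss very little. Inactive coordinates offer larger first-order gains by chance. No single one can realize its gain, because the risk has full curvature in its direction. A convex penalty, however, permits spreading a component over many inactive coordinates, and this removes the cost of curvature.

The lower bounds in Theorems 1 and 2 concern the program (3.1). They do not cover procedures that refit, or that learn a separate weight for each coordinate.

## 4. Main Proofs

We first relate the excess risk to the individual components and prove a maximal inequality. We then construct the unfavorable laws and prove the lower bounds. The upper bounds come last.

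### 4.1. Calibration and a Maximal Inequality

Combining $\|g\|_2^2\le\|g\|_q^q\|g\|_\infty^{2-q}$ with (2.1) gives

$$
\|g\|_2\le C\|g\|_q^{\theta}\|g\|_K^{1-\theta}. \tag{4.1}
$$

Put $v=\min(|\Delta|,1)$, and let $F_x$ be the conditional distribution function of $\epsilon$. We have $\mathcal R(\Delta)=\mathbb E\int_0^{\Delta(x)}(F_x(t)-\tau)\,dt$. As in [14], Assumption 2 and Hölder's inequality yield

$$
\mathcal R(\Delta)\ge\tfrac12\mathbb E[bv^2]\ge\|v\|_q^2/(2B). \tag{4.2}
$$

In particular, the self-calibration inequality of [11] holds on every uniformly bounded set of differences $\Delta$.

**LEMMA 1.** *Fix a law in $\mathcal P$. The following statements hold for all $\Delta$ with $\max_{j\ge1}\|\Delta_j\|_K\le2$, where $\mathcal R=\mathcal R(\Delta)$.*

*(a) For every $j\ge1$, $\|\Delta_j\|_q^2\le C\mathcal R$ and $\|\Delta_j\|_2\le C\mathcal R^{\theta/2}$.*

*(b) There is a set $J_0$, not depending on $\Delta$, with $|J_0|\le6n$, such that $\|\Delta_j\|_2^2\le C(\mathcal R+1/n)$ for all $j\ge1$ outside $J_0$.*

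*(c) If $b$ depends only on $x_1$ and $\mathcal R\le c$, then $\sum_{j\ge2}\|\Delta_j\|_2^2\le C\mathcal R$ and $|\Delta_0|\le1/2$.*

PROOF. Obtain $x'$ from $x$ by resampling coordinate $j$. The variable $D_j=\Delta_j(x_j)-\Delta_j(x_j')$ equals $\Delta(x)-\Delta(x')$ and is bounded by $4$. Hence

$$
|D_j|\le4\{v(x)+v(x')\}.
$$

By Jensen's inequality, $\|\Delta_j\|_q\le\|D_j\|_q\le8\|v\|_q$. Now (a) follows from (4.1) and (4.2).

For (b), let $G=\{b\ge1/(6B)\}$. Then $\mathbb P(G^c)\le1/6$ and $\mathbb E[I_Gv^2]\le C\mathcal R$. Put $\pi_j(t)=\mathbb P(G^c\mid x_j=t)$. By independence and Bessel's inequality,

$$
\sum_j\operatorname{Var}\pi_j(x_j)\le\operatorname{Var}I_{G^c}\le1/6 .
$$

By Chebyshev's inequality, the Lebesgue measures of $T_j=\{\pi_j>1/3\}$ satisfy $\sum_j|T_j|\le6$. Set $J_0=\{j:|T_j|>1/n\}$.

Given $x_j,x_j'\notin T_j$, both $x$ and $x'$ belong to $G$ with probability at least $1/3$. Therefore

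$$
2\|\Delta_j\|_2^2=\mathbb ED_j^2\le32|T_j|+3\,\mathbb E[D_j^2I_G(x)I_G(x')]\le32|T_j|+C\mathcal R ,
$$

which proves (b).

For (c), let $W=\sum_{j\ge2}\Delta_j(x_j)$. Since $W$ is independent of $x_1$,

$$
|\mathbb Ee^{\mathrm iW/2}|\ge\mathbb E[\cos(\Delta/2)\mid x_1]\ge1-2\mathbb E[v^2\mid x_1].
$$

The event $G$ depends only on $x_1$. Averaging over it gives $|\mathbb Ee^{\mathrm iW/2}|\ge1-C\mathcal R$. On the other hand,

$$
|\mathbb Ee^{\mathrm iW/2}|^2=\prod_{j\ge2}\mathbb E\cos(D_j/2)\le\exp\Big(-c\sum_{j\ge2}\|\Delta_j\|_2^2\Big).
$$

This proves the first assertion. The second follows from $\min(|\Delta_0|,1)\le\mathbb Ev+\|\Delta_1\|_2+\|W\|_2$. □

For $n^{-1/2}\le a\le1$, $\sigma>0$ and $t\ge1$, define

$$
\mathcal C(a,\sigma)=\{g\in\mathcal H_K:\|g\|_K\le2,\ \|g\|_1\le a,\ \|g\|_2\le\sigma\},
$$

$$
\omega(a,\sigma,t)=\frac{a^{1-\alpha}}{\sqrt n}+\sigma\sqrt{\frac tn}+\frac tn .
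$$

The useful feature of the next lemma is that its first term involves only the $L^1$ radius.

**LEMMA 2.** *Let $U_1,\dots,U_n$ be independent, with densities at most $2$ on $[0,1]$. Let $e_i$ be independent random signs, and let $\varphi_i$ be $1$-Lipschitz functions vanishing at zero. Each of*

$$
\sup_{g\in\mathcal C(a,\sigma)}\Big|\frac1n\sum_ie_ig(U_i)\Big|,\qquad
\sup_{g\in\mathcal C(a,\sigma)}\Big|\frac1n\sum_i\{\varphi_i(g(U_i))-\mathbb E\varphi_i(g(U_i))\}\Big|
$$

*is at most $C\omega(a,\sigma,t)$ with probability at least $1-e^{-t}$. The maximum of $k\ge3$ such suprema has expectation at most $C\omega(a,\sigma,\log k)$.*

PROOF. Talagrand's inequality for independent summands [12] bounds either supremum $Z$ by $2\mathbb EZ+C\sigma\sqrt{t/n}+Ct/n$, with probability at least $1-e^{-t}$. By symmetrization and contraction [10], it suffices to show that the first supremum has mean at most $Ca^{1-\alpha}/\sqrt n$.

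Take a sufficiently regular orthonormal wavelet basis $(\psi_{lk})$ on $[0,1]$ [6], counting the scaling functions as level zero. Level $l$ has $O(2^l)$ elements, and $\sum_k|\psi_{lk}|\le C2^{l/2}$. The level-$l$ coefficient vector $\beta_l$ of $g\in\mathcal C(a,\sigma)$ satisfies

$$
|\beta_l|_1\le C2^{l/2}a,\qquad|\beta_l|_2\le C2^{-lh}.
$$

Let $\xi_{lk}=n^{-1}\sum_ie_i\psi_{lk}(U_i)$, so that $\mathbb E\xi_{lk}^2\le2/n$. By Cauchy–Schwarz, the levels with $2^l>a^{-1/h}$ contribute at most

$$
Cn^{-1/2}\sum_{2^l>a^{-1/h}}2^{l(1/2-h)}\le Ca^{1-\alpha}/\sqrt n .
$$

For the other levels, $2^l\le n$. Fix $m>4h$. Rosenthal's inequality gives $\mathbb E|\xi_{lk}|^m\le Cn^{-m/2}$. By Hölder's inequality, level $l$ contributes at most

$$
\sup_g|\beta_l|_1^{1-2/m}|\beta_l|_2^{2/m}\ \mathbb E|\xi_l|_m\le Ca^{1-2/m}2^{l(1/2-2h/m)}/\sqrt n .
$$

These terms increase geometrically and sum to at most $Ca^{1-\alpha}/\sqrt n$. The last assertion follows from a union bound and integration. □

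For $r_0\le r\le1$, direct substitution gives

$$
\omega(\sqrt r,r^{\theta/2},t)\le3r\ \text{ if } t\le nr^{2-\theta},\qquad
\omega(\sqrt r,\sqrt r,t)\le3r\ \text{ if } t\le nr. \tag{4.3}
$$

Note that $\log d=nr_2^{2-\theta}$. Also, because $\nu\le\alpha$, the quantity

$$
t_n:=nr_0^{2-\theta}=n^{(\alpha+\alpha\nu-\nu)/\{(1+\alpha)(1+\nu)\}}
$$

is a positive power of $n$.

### 4.2. Construction of the Unfavorable Laws

Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $\int\chi=0$. For an integer $M$, put $\chi_k(t)=\chi(Mt-k+1)$, $1\le k\le M$. After multiplying $\chi$ by a small constant, we have $|\chi|\le1$ and

$$
\Big\|\sum_ka_k\chi_k\Big\|_K\le M^{h-1/2}\Big(\sum_ka_k^2\Big)^{1/2}. \tag{4.4}
$$

For integer $h$ this follows by differentiation, and for other $h$ by interpolation.

Set $u=M^{1/2-h}\chi_1$ and $r=M^{-2h(1+\nu)}=M^{-2h-1/p}$. Then

$$
\|u\|_K\le1,\qquad\|u\|_q\le\sqrt r,\qquad\|u\|_2\asymp M^{-h}=r^{\theta/2}.
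$$

We will choose $M$ so that

$$
\max(r_0,\log d/n)\le r\le n^{-1/4}. \tag{4.5}
$$

This implies $n^c\le M\le n^{\alpha/(1+\alpha)}$ and $M\log d\le n^{1-c}$. All constants below are uniform over such $M$. We say that an event holds *with overwhelming probability* if its probability is at least $1-e^{-n^c}$.

Let $b_0=\tau(1-\tau)/8$. Define $b(t)=b_0M^{-1/p}$ on $[0,1/M]$, and $b(t)=b_0$ elsewhere. Under the law $\mathbb P_M$, the conditional density of $y$ given $x$ is

$$
\begin{cases}
p_-(x_1):=\tau-b(x_1)\{2+u(x_1)\}&\text{on }[-d-3,-d-2],\\
b(x_1)&\text{on }[-2,2],\\
p_+(x_1):=1-\tau-b(x_1)\{2-u(x_1)\}&\text{on }[d+2,d+3].
\end{cases}
$$

The conditional $\tau$-quantile is $u(x_1)$, and $\|1/b\|_p\le2/b_0$. Thus $\mathbb P_M\in\mathcal P$. The columns $j\ge2$ of the design are independent of the responses and of the first column.

Let $O=\{i:|y_i|>2\}$. With overwhelming probability, $|O|\ge n/2$. Define

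$$
\mathcal W=\{w\in[\tau-1,\tau]^n:\ w_i=\tau-I_{\{y_i<0\}}\text{ for }i\in O\}.
$$

Write $\bar w=n^{-1}\sum_iw_i$ and $\langle w,g\rangle_j=n^{-1}\sum_iw_ig(x_{ij})$. The next two lemmas compare these scores on the inactive and active coordinates. Put

$$
\Gamma_1=M^{-h}\sqrt{M/n},\qquad\Gamma_2=M^{-h}\sqrt{\log d/n}.
$$

**LEMMA 3.** *Under $\mathbb P_M$ and (4.5), the following hold with overwhelming probability.*

*(a) There are $g_2,\dots,g_d\in\mathcal H_K$ with $\|g_j\|_K\le1$ and $\|g_j\|_\infty\le M^{-h}$ such that*

$$
\frac1{d-1}\sum_{j\ge2}\langle w,g_j\rangle_j\ge c\Gamma_1\quad\text{for all }w\in\mathcal W .
$$

*(b) If $\log d\ge t_n$, there is $J\subset\{2,\dots,d\}$ with $|J|\ge\sqrt d$ such that*

$$
\min_{j\in J}\frac1n\sum_{i\in O}w_iu(x_{ij})\ge c\Gamma_2\quad(w\in\mathcal W),\qquad
\max_{i\notin O}\sup_{\|g\|_K\le1}\Big|\frac1{|J|}\sum_{j\in J}g(x_{ij})\Big|\le\frac1n .
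$$

PROOF. Condition on responses with $|O|\ge n/2$. This fixes $w_i$ for $i\in O$.

(a) Let $T_{jk}=\sum_{i\in O}w_i\chi_k(x_{ij})$ and $g_j=M^{-h}\sum_k\operatorname{sign}(T_{jk})\chi_k$. The norm bounds follow from (4.4) and the disjoint supports of the $\chi_k$.

We have $\mathbb ET_{jk}^2\asymp n/M$ and $\mathbb ET_{jk}^4\le C(n/M)^2$. Hence $\mathbb E|T_{jk}|\ge c\sqrt{n/M}$. The rows in $O$ contribute

$$
\frac{M^{-h}}{n(d-1)}\sum_{j,k}|T_{jk}|,
$$

whose mean is at least $c_1\Gamma_1$ for some constant $c_1>0$. Changing one $x_{ij}$ changes this quantity by at most $2M^{-h}/\{n(d-1)\}$. By the bounded differences inequality, it exceeds $c_1\Gamma_1/2$ with probability at least $1-e^{-cMd}$.

The functions $g_j$ are independent of the rows outside $O$. By Hoeffding's inequality, with probability at least $1-2ne^{-cdM/n}$, all those rows satisfy

$$
\Big|\frac1{d-1}\sum_{j\ge2}g_j(x_{ij})\Big|\le c_1\Gamma_1/4 .
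$$

Since $d\ge n$ and $|w_i|\le1$, this proves (a).

(b) We use Kolmogorov's lower exponential inequality [10, Lemma 8.1]. It states that a sum of independent centered variables, each bounded by $H$ and with total variance $V$, exceeds $z\sqrt V$ with probability at least $e^{-z^2}$ whenever $C\le z\le c\sqrt V/H$.

For $\sum_{i\in O}w_iu(x_{ij})$ we have $V\asymp nM^{-2h}$ and $H=M^{1/2-h}$. Thus $z=\frac12\sqrt{\log d}$ is admissible. Let $J$ contain the columns $j\ge2$ for which the sum exceeds $z\sqrt V$. Columns enter $J$ independently, each with probability at least $d^{-1/4}$. Hence $|J|\ge\sqrt d$ with overwhelming probability.

The set $J$ depends only on the rows in $O$. Let $K_t\in\mathcal H_K$ represent evaluation at $t$. For $i\notin O$, the supremum in (b) is the norm of $|J|^{-1}\sum_{j\in J}K_{x_{ij}}$. The vectors $K_{x_{ij}}$ are independent, centered and of norm at most one, so the expected squared norm is at most $1/|J|$. By Markov's inequality and a union bound, the second assertion fails with probability at most $n^3/\sqrt d$. This suffices because $\log d\ge t_n$. □

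**LEMMA 4.** *Under $\mathbb P_M$ and (4.5), condition on the responses and the columns $j\ge2$. Outside an event of probability $e^{-n^c}$ for these data, every fixed $w\in\mathcal W$ satisfies, with overwhelming conditional probability,*

$$
\sup\{\langle w,g\rangle_1:\|g\|_K\le1,\ \|g\|_q\le2\sqrt r\}\le Cr+|\bar w|/2 .
$$

PROOF. Put $\bar b=\int b$. Since $\int bu=0$, the upper and lower outer intervals have probabilities $\pi_+=1-\tau-2\bar b$ and $\pi_-=\tau-2\bar b$. With overwhelming probability, their sample frequencies satisfy $|\hat\pi_\pm-\pi_\pm|\le\sqrt{t_n/n}$.

Conditionally, the $x_{i1}$ are independent. Each has density $b/\bar b$ or $p_\pm/\pi_\pm$, and these are at most $2$. The functions under consideration satisfy $\|g\|_2\le Cr^{\theta/2}$ by (4.1). Lemma 2 with $t=t_n$ and (4.3) show that $\langle w,g\rangle_1$ is uniformly within $Cr$ of its conditional mean.

Write $\kappa_\pm=\hat\pi_\pm/\pi_\pm$. Since $\int g=0$, that mean equals

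$$
\{\tau\kappa_++(1-\tau)\kappa_-\}\int gbu+
\Big\{\frac{\bar w-\tau\hat\pi_++(1-\tau)\hat\pi_-}{\bar b}-2\tau\kappa_++2(1-\tau)\kappa_-\Big\}\int gb .
$$

The first term is at most $CM^{-1/p}\|g\|_2\|u\|_2\le Cr$. The second brace equals $\bar w/\bar b$ when $\hat\pi_\pm=\pi_\pm$. The second term is therefore at most

$$
C\big(|\bar w|+\sqrt{t_n/n}\big)r^{\theta/2}\le|\bar w|/2+Cr .\qquad\square
$$

### 4.3. Proofs of the Lower Bounds

For the penalty (3.2), let $\mathcal D=\{f\in\mathcal F:f_1=0\}$. For a symmetric convex penalty, let $\mathcal D=\{f\in\mathcal F:\|f_1\|_\infty\le1/n\}$. In both cases, the restriction of $P$ to $\mathcal D$ does not involve the first column of the design.

By Lemma 1, there is a constant $\eta_0>0$ such that, under $\mathbb P_M$, the bound $\widehat{\mathcal R}\le\eta r$ with $\eta\le\eta_0$ implies

$$
\|\hat f_1-u\|_q\le\sqrt r,\quad\|\hat f_1-u\|_2\le C\eta^{\theta/2}M^{-h},\quad\sum_{j\ge2}\|\hat f_j\|_2^2\le r,\quad|\hat\mu|\le\tfrac12 . \tag{4.6}
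$$

**PROPOSITION 1.** *Consider either type of penalty under $\mathbb P_M$ and (4.5). With overwhelming probability, there is $w\in\mathcal W$ such that $\widehat{\mathcal R}\le\eta_0r$ implies*

$$
\sum_{j\ge2}\langle w,f_j-\hat f_j\rangle_j\le P(f)-P(\hat f)+Cr\quad\text{for all }f\in\mathcal D, \tag{4.7}
$$

$$
\frac1{|J|}\sum_{j\in J}|\langle w,\hat f_j\rangle_j|\le Cr\quad\text{for all }J\subset\{2,\dots,d\}\text{ with }|J|\ge n-1 . \tag{4.8}
$$

PROOF. For $z\in\mathbb R^n$, define

$$
\Phi(z)=\inf_{|\mu|\le1,\ f\in\mathcal D}\Big\{\frac1n\sum_i\rho_\tau\Big(z_i-\mu-\sum_{j\ge2}f_j(x_{ij})\Big)+P(f)\Big\}.
$$

This function is finite and convex. Choose a subgradient $w/n$ at $\mathbf y=(y_1,\dots,y_n)$. The choice does not involve the first column.

Subadditivity of $\rho_\tau$ gives $\Phi(z+z')\le\Phi(z)+n^{-1}\sum_i\rho_\tau(z_i')$, so $w_i\in[\tau-1,\tau]$. Every fitted value in the definition of $\Phi$ is bounded by $d$ in absolute value. Hence, for $i\in O$, the function $\Phi$ is locally affine in $z_i$ with slope $(\tau-I_{\{y_i<0\}})/n$. Thus $w\in\mathcal W$, and Lemma 4 applies to it.

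Given $f\in\mathcal D$, set $z_i=\operatorname{sign}(\bar w)+\sum_{j\ge2}f_j(x_{ij})$. Then $\Phi(z)\le P(f)$, and the subgradient inequality gives

$$
\Phi(\mathbf y)\le\frac1n\sum_iw_iy_i-|\bar w|-\sum_{j\ge2}\langle w,f_j\rangle_j+P(f).
$$

The minimum in (3.1) is at most $\Phi(\mathbf y)+1/n$. Since $\rho_\tau(t)\ge w_it$,

$$
\frac1n\sum_iw_iy_i-\hat\mu\bar w-\sum_{j\ge1}\langle w,\hat f_j\rangle_j+P(\hat f)\le\Phi(\mathbf y)+\frac1n .
$$

Combining these inequalities and using $|\hat\mu|\le1/2$, we obtain

$$
\sum_{j\ge2}\langle w,f_j-\hat f_j\rangle_j\le P(f)-P(\hat f)+\langle w,\hat f_1\rangle_1-\frac{|\bar w|}2+\frac1n .
$$

Now (4.7) follows from Lemma 4 and (4.6).

Next apply Lemma 2 to each column $j\ge2$, with $\varphi_i=|\cdot|$, $a=\sigma=\sqrt r$ and $t=\log d+t_n\le2nr$. Together with (4.6), it gives $|\langle w,\hat f_j\rangle_j|\le\|\hat f_j\|_1+Cr$ for all $j\ge2$. The average over $J$ is at most $\sqrt{r/|J|}+Cr\le Cr$. □

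For $k\in\{1,2\}$ and a constant $L\ge1$, put $M_k=\lceil Lr_k^{-\alpha\theta}\rceil$. We have

$$
\Gamma_1/r=M^{h(1+\alpha+2\nu)}/\sqrt n,\qquad\Gamma_2/r=M^{h(1+2\nu)}\sqrt{\log d/n}.
$$

Therefore the choice $M=M_k$ gives

$$
(2L)^{-2h(1+\nu)}r_k\le r\le r_k\le n^{-1/4},\qquad\Gamma_k\ge L^hr . \tag{4.9}
$$

**Proof of Theorem 1(i).** Choose $k$ with $r_k=\max(r_1,r_2)$, and let $M=M_k$. For each fixed $L$, condition (4.5) holds for large $n$.

With overwhelming probability, the conclusions of Lemma 3 and Proposition 1 hold. By binomial tail bounds, we may also assume that:

- at least $cn/M$ of the $x_{i1}$ lie in $\{|u|\ge\|u\|_\infty/2\}$;
- every column has at most $2n/M$ entries in $[0,1/M]$.

Suppose that $\widehat{\mathcal R}\le\eta r$ on this event. By (2.1) and (4.6),

$$
\|\hat f_1-u\|_\infty\le C\eta^{\theta(1-\alpha)/2}M^{1/2-h}\le\|u\|_\infty/4
$$

for a small constant $\eta$. It follows that $\|\hat f_1\|_{n,1}\ge cM^{-h}$ and $\|\hat f_1\|_\infty\ge cM^{1/2-h}$. Since $\|\hat f_1\|_2\le CM^{-h}$, inequality (2.1) also gives $\|\hat f_1\|_K\ge c$.

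Apply (4.7) to $\hat f$ with its first component deleted. This yields $\lambda_1\|\hat f_1\|_{n,1}+\lambda_2\|\hat f_1\|_K\le Cr$, and hence

$$
\lambda_1M^{-h}+\lambda_2\le Cr. \tag{4.10}
$$

Now delete the first component and also replace one $\hat f_j$, $j\ge2$, by a function $g$ with $\|g\|_K\le1$ and $\|g\|_{n,j}\le CM^{-h}$. By (4.7) and (4.10),

$$
\langle w,g\rangle_j\le\langle w,\hat f_j\rangle_j+Cr. \tag{4.11}
$$

If $k=1$, take $g=g_j$ from Lemma 3(a) and average over $j\ge2$. By (4.8), we obtain $c\Gamma_1\le Cr$.

If $k=2$, then $r_2\ge r_0$, so $\log d\ge t_n$. Take $g=u$, which is admissible by the second binomial bound. Averaging (4.11) over the set $J$ of Lemma 3(b) gives $c\Gamma_2-1/n\le Cr$.

These constants do not depend on $L$. For large $L$, either conclusion contradicts (4.9). Thus $\widehat{\mathcal R}>\eta r\ge c(r_1+r_2)$ with overwhelming probability. □

**Proof of Theorem 2(i).** Let $M=M_2$ and $C_0=(2L)^{2h(1+\nu)}$. Then (4.5) holds for large $n$, and $\log d\ge t_n$. Work on the events of Lemma 3(b) and Proposition 1, and suppose that $\widehat{\mathcal R}\le\eta r$.

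If $j\ge2$ and $\|\hat f_j\|_\infty\le1/n$, exchange components $1$ and $j$ of $\hat f$. The result belongs to $\mathcal D$ and has the same penalty. Thus (4.7) gives

$$
\langle w,\hat f_1-\hat f_j\rangle_j\le Cr .
$$

By (2.1) and (4.6), at most $Cn^{2/(1-\alpha)}$ indices have $\|\hat f_j\|_\infty>1/n$. For those indices the left side is at most $2$. Since $|J|\ge\sqrt d\ge e^{t_n/2}$, they contribute at most $r$ to its average over $J$. Using (4.8), we conclude that

$$
\frac1{|J|}\sum_{j\in J}\langle w,\hat f_1\rangle_j\le Cr. \tag{4.12}
$$

We now bound the same average from below. By (4.6), $\hat f_1-u$ lies in $\mathcal C(\sqrt r,C\eta^{\theta/2}M^{-h})$. Conditionally on the responses, apply Lemma 2 to this class and each column $j\ge2$, with $\varphi_i(z)=w_izI_{\{i\in O\}}$ and $t=2\log d$. Outside a further event of probability at most $1/d$,

$$
\max_{j\ge2}\Big|\frac1n\sum_{i\in O}w_i(\hat f_1-u)(x_{ij})\Big|\le Cr+C\eta^{\theta/2}\Gamma_2 .
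$$

By both assertions of Lemma 3(b), the left side of (4.12) is therefore at least

$$
(c-C\eta^{\theta/2})\Gamma_2-Cr-1/n .
$$

Choose $\eta$ small and then $L$ large. Then (4.12) contradicts (4.9), so $\widehat{\mathcal R}>\eta r\ge cr_2$ with overwhelming probability. □

### 4.4. Proofs of the Upper Bounds

Let $\mathcal R_n$ be the empirical counterpart of $\mathcal R$. For a class $\mathcal A$ of differences, put $Z(\mathcal A)=\sup_{\Delta\in\mathcal A}|\mathcal R_n(\Delta)-\mathcal R(\Delta)|$. Symmetrization and contraction give

$$
\mathbb EZ(\mathcal A)\le4\,\mathbb E\sup_{\Delta\in\mathcal A}\Big|\frac1n\sum_ie_i\Delta(x_i)\Big|. \tag{4.13}
$$

Since the components are centered, (4.2) also gives

$$
|\Delta_0|\le\|\Delta\|_1\le C(1+\|\Delta\|_\infty)\sqrt{\mathcal R(\Delta)}. \tag{4.14}
$$

**Proof of Theorems 1(ii) and 2(ii).** We use the convex localization argument of van de Geer [16]. In the two cases, respectively, define

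$$
N(g)=R^{1-\theta/2}\|g\|_2+R\|g\|_K,\qquad N(g)=\sqrt R\,\|g\|_q+R\|g\|_K .
$$

In the first case, put $\delta=R^{\theta/2}$. Then $\{N\le R\}\subset\mathcal C(\delta,\delta)$, and the definitions of $r_1$ and $r_2$ give $\omega(\delta,\delta,\log d)\le3R$. In the second case, $\{N\le R\}\subset\mathcal C(\sqrt R,CR^{\theta/2})$, and (4.3) applies with $t=\log d$. In both cases Lemma 2 yields

$$
\mathbb E\max_j\sup_{N(g)\le1}\Big|\frac1n\sum_ie_ig(x_{ij})\Big|\le C. \tag{4.15}
$$

Write the penalty as $A\sum_jN_j(f_j)$. We claim that, with probability at least $1-1/d$, we have $N/2\le N_j\le3N/2$ for all $j$. In the second case $N_j=N$. In the first case, apply Lemma 2 with $\varphi_i(z)=\min(z^2,1)/2$ and $t=2\log d$. For all $j$ and all $g$ with $N(g)=R$,

$$
\big|\|g\|_{n,j}^2-\|g\|_2^2\big|\le CR\le\delta^2/4,
$$

because $\theta<1$. Hence $|N_j(g)-N(g)|\le R/2$, and the claim follows by homogeneity.

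Let $D(\Delta)=|\Delta_0|/\sqrt n+\sum_{j\ge1}N(\Delta_j)$, and let $L\ge1$. By (4.13), (4.15) and Markov's inequality,

$$
Z(\{D\le LR\})\le C_\zeta'LR
$$

with probability at least $1-\zeta/2$. The constant $C'_\zeta$ depends on neither $A$ nor $L$.

Work on these events. Let $\hat\Delta$ be the estimation error, and set $\Delta=t\hat\Delta$ with $t=\min\{1,LR/D(\hat\Delta)\}$. By convexity, the penalized objective at $\Delta$ is at most its value at the truth. The triangle inequality then gives

$$
\mathcal R(\Delta)+\frac A2\sum_{j\ge1}N(\Delta_j)\le C_\zeta'LR+3A\sum_{j\in S}N(\Delta_j).
$$

Lemma 1(a) shows that $N(\Delta_j)\le C\{R+\sqrt{R\,\mathcal R(\Delta)}\}$. Moreover, $\|\Delta\|_\infty\le2+L$ and $nR\to\infty$. Thus (4.14) gives $|\Delta_0|/\sqrt n\le\sqrt{R\,\mathcal R(\Delta)}$ for large $n$. For $A\ge1$, Young's inequality now yields

$$
\mathcal R(\Delta)+AD(\Delta)\le2C_\zeta'LR+CA^2R .
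$$

Choose $A\ge8C'_\zeta$ and then $L\ge4CA$. The right side is at most $ALR/2$. Hence $D(\Delta)\le LR/2$, which forces $t=1$. Therefore $\widehat{\mathcal R}\le ALR/2$ and $\|\hat\Delta\|_\infty\le2+L$. □

**Proof of Theorem 3.** (i) For $L\ge1$, let $\mathcal A$ contain the differences with at most $2s$ nonzero components, $|\Delta_0|\le2$, $\max_j\|\Delta_j\|_K\le2$ and $\mathcal R(\Delta)\le LR$.

If $\widehat{\mathcal R}>LR$, some multiple $\Delta=t\hat\Delta$ with $0<t<1$ has $\mathcal R(\Delta)=LR$. By convexity, $\mathcal R_n(\Delta)\le0$. Hence $Z(\mathcal A)\ge LR$.

For $\Delta\in\mathcal A$, inequality (4.14) gives $|\Delta_0|\le C\sqrt{LR}$. By Lemma 1, the function $\Delta_j/(C\sqrt L)$ belongs to $\mathcal C(\sqrt R,\sqrt R)$ when $j\notin J_0$. For the at most $6n$ indices in $J_0$, it belongs to $\mathcal C(\sqrt R,R^{\theta/2})$. Thus (4.13) and Lemma 2 give

$$
\mathbb EZ(\mathcal A)\le C\sqrt L\Big\{\sqrt{R/n}+\omega(\sqrt R,\sqrt R,\log d)+\omega\big(\sqrt R,R^{\theta/2},\log(6n)\big)\Big\}.
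$$

Since $\log(6n)\le t_n$, the right side is at most $C\sqrt L\,R$ by (4.3). Markov's inequality gives $\mathbb P(\widehat{\mathcal R}>LR)\le C/\sqrt L$, which proves (i).

(ii) Take $\mu_\tau=0$, one active covariate, and unit-variance Gaussian errors with $\tau$-quantile zero. As in [13], apply Fano's inequality to the families

$$
\{c\sqrt{\log d/n}\,\chi(x_j):j\le d\}\qquad\text{and}\qquad\Big\{cM^{-h}\sum_k\pm\chi_k(x_1)\Big\},
$$

where $M\asymp n^{1/(2h+1)}$ and the signs range over a Varshamov–Gilbert code. It follows that every estimator has squared $L^2$ error at least $cR$, with probability at least $1/2$, for some member $f^*$ of these families.

Here $b$ is constant and $|f^*|\le1$. By the first inequality in (4.2), the excess risk of any predictor is at least $c$ times the squared $L^2$ error of its truncation to $[-1,1]$. This proves (ii). □
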